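# When Coverage Is Optimal: Diminishing Returns and the Best Protocol for Nonlinear Temporal Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A temporal-aggregate label $\Theta=\int g\{Z(t)\}\,\omega(dt)$ is often predicted from a few noisy measurements of a Gaussian process $Z$. The best $R^2$ under a given protocol is known exactly, but for nonlinear $g$ the choice of protocol has lacked a theory. We show that its structure is decided by a scalar experiment. The explained variance has diminishing returns for every weighting $\omega$ if and only if two conditions hold: the precision matrices of $Z$ are M-matrices, and the value of measuring a single Gaussian variable is concave in the measurement precision. The explained variance is then also concave in the whole design. Occupation time above a standardized level $c$ passes the scalar test exactly when $|c|\le\sqrt2$. We obtain optimality certificates and global guarantees for greedy and exchange search. For trait–state processes with an integrable, completely monotone state kernel, we then compute the smallest long-horizon risk over all window lengths, replications and placements. For labels that pass the test, uniform coverage attains it at every budget density. For occupation labels with any threshold, it does so above a finite density. For sufficiently rare state labels and small budgets, a burst is strictly better.

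## Introduction

A study that aims to predict the fraction of a month spent in a symptomatic state must decide how to spend its measurements before any model is trained. It can repeat them at one visit, lengthen the recording windows, group the visits into bursts, or spread them out. Zhang (2026a) showed that this decision fixes a ceiling on the $R^2$ of every learner, and gave an exact formula for the ceiling. That paper also shows that separated windows beat same-time repetition when many windows are sparse enough not to interact. It leaves open which protocol is best and how far a given budget can raise the ceiling.

For a linear label, allocating measurement precision is a classical concave problem. For a nonlinear label, the ceiling applies a *convex* function to each entry of the explained covariance. Redundancy between measurements then competes with synergy between them, and either can prevail. We determine when redundancy always does.

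There are three main results. First, we attach a signal-to-noise ratio to each *pair* of times and prove that it is concave in the design and has diminishing returns (Theorem 1). This gives a necessary and sufficient condition on the kernel and the label for the ceiling to have diminishing returns under every weighting (Theorem 2). Second, under that condition, protocols can be optimized and certified at any finite budget (Theorem 3). Third, in the trait–state model we give a finite-horizon bound valid for all protocols and the exact optimal long-horizon risk (Theorem 4). None of these results assumes that windows are sparse.

## Related Work

Design measures and equivalence theorems go back to Kiefer and Wolfowitz (1960); Chaloner and Verdinelli (1995) review the Bayesian theory. Designs for linear problems with correlated processes were studied by Sacks and Ylvisaker (1966). Dette and Solinus (2026) derive exact equidistant designs for noiseless linear prediction under Markov kernels. Exchange search is due to Fedorov (1972), and Madan et al. (2019) analyze it for linear models.

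Variance reduction is not submodular in general (Das and Kempe 2008). Under M-matrix precision, submodularity is known for the total posterior variance and for the variance of a sum (Ma, Garnett, and Schneider 2012, 2013; Mahalanabis and Štefankovič 2012; Friedland and Gaubert 2013). A recent preprint relates diminishing returns of the trace criterion under noise to the signs of the precision graph (arXiv:2612.10331). Ma et al. use the variance of a sum as a model for surveying a class proportion. We treat the thresholded proportion itself, and every other pointwise transform. Seeger (2009) pointed out the value of guarantees for nonlinear design, and Radner and Stiglitz (1984) showed that information can have increasing returns.

For excursion volumes, Bect, Bachoc, and Ginsbourger (2019) prove consistency of sequential designs, and Fossum et al. (2021) give computable criteria. Altmeyer (2017) and Ivanovs and Podolskij (2020) study occupation-time estimation from a prescribed noiseless grid. Zhang (2026b) derives exact marginal gains for the criterion studied here and uses them to search for protocols. We know of no earlier concavity or submodularity theorem for this criterion with nonlinear $g$.

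Several ingredients below are classical. The series expansion of an inverse M-matrix is also used by Ma et al., and the log-convexity argument follows Kingman (1961). Inequality (5) goes back to Willoughby (1977). Proposition 1 is a form of a known fact in potential theory (see Schilling, Song, and Vondraček 2012). The new step on which the paper rests is Theorem 1(b).

## Labels, Protocols, and Designs

Let the index set be finite or equal to $\mathbb R$. Let $Z$ be a centered, unit-variance Gaussian process with continuous correlation kernel $K$. We assume that the matrix $K_E$ is nonsingular for every finite set $E$. Call $K$ **attractive** if each $K_E^{-1}$ has nonpositive off-diagonal entries, that is, if it is an M-matrix. On a finite index set it suffices to check the full matrix (Karlin and Rinott 1983). Standardized Gaussian free fields on graphs are examples.

For a probability measure $\omega$ and a nonconstant $g$ that is square integrable under the standard normal law, put
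$$\Theta=\int g\{Z(t)\}\,\omega(dt).$$
The occupation label has $g(z)=\mathbf 1\{z>c\}$. Let $C(r)$ be the covariance of $g(U)$ and $g(U')$ for standard normals with correlation $r$. The Hermite expansion gives $C(r)=\sum_{j\ge1}b_jr^j$ with summable $b_j\ge0$. Thus $C$ is smooth on $(-1,1)$, and it is continuous, increasing and convex on $[0,1]$.

A **protocol** $\pi$ is a finite list, fixed in advance, of measurements $Y_d=\int Z\,d\theta_d+\varepsilon_d$. Each window $\theta_d$ is a probability measure, and the errors are independent $N(0,\nu_d^2)$ variables, independent of $Z$. The **budget** is $\sum_d\nu_d^{-2}$. So $N$ raw segments of noise variance $\sigma^2$ have budget $N/\sigma^2$, however they are arranged. A measurement at a single time is a *snapshot*.

Write $P_\pi$ for the posterior covariance and $q_\pi=K-P_\pi$. The explained variance and the Bayes risk are (Zhang 2026a, Proposition 1; 2026b)
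$$V(\pi)=\iint C(q_\pi)\,d\omega\,d\omega,\qquad R(\pi)=\iint\{C(K)-C(q_\pi)\}\,d\omega\,d\omega.\tag{1}$$
These identities hold for any $\omega$, because two conditionally independent posterior draws are jointly Gaussian with cross-covariance $q_\pi$. The ceiling on $R^2$ is $V(\pi)/\operatorname{Var}\Theta$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and write $K_s=K(s,\cdot)$. Gaussian conditioning reads
$$P_\pi(s,t)=\langle K_s,(I+A_\pi)^{-1}K_t\rangle,\qquad \langle f,A_\pi f\rangle=\sum_d\nu_d^{-2}\Big(\int f\,d\theta_d\Big)^2 .$$
A **design** is a finite nonnegative measure $\mu$, and its budget is its mass $|\mu|$. Define $P_\mu,q_\mu,V(\mu),R(\mu)$ by the same formulas with $\langle f,A_\mu f\rangle=\int f^2d\mu$. The kernel $q_\mu$ is positive semidefinite, and $|q_\mu|\le|\mu|/(1+|\mu|)<1$. Whenever $\mu+p\delta_x$ is a design, with $p$ of either sign,
$$P_{\mu+p\delta_x}(s,t)=P_\mu(s,t)-\frac{p\,P_\mu(s,x)P_\mu(x,t)}{1+pP_\mu(x,x)}.\tag{2}$$

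A finitely supported design is a protocol of snapshots. Any other design can be *rounded* to finer and finer finite grids. Rounding is linear and preserves mass and order. The rounded operators converge to $A_\mu$ in norm, since $x\mapsto K_x$ is continuous and bounded.

**Lemma 1 (Designs dominate windows).** *Every protocol satisfies $V(\pi)\le V(\mu)$ for the design $\mu=\sum_d\nu_d^{-2}\theta_d$. Hence protocols and designs have the same optimal value at each budget.*

*Proof.* The Schur product theorem, applied to each power in $C$, shows that for kernels bounded by one,
$$0\preceq q\preceq\tilde q\quad\Longrightarrow\quad\iint C(q)\,d\omega\,d\omega\le\iint C(\tilde q)\,d\omega\,d\omega.\tag{3}$$
Jensen's inequality gives $A_\pi\preceq A_\mu$, so $q_\pi\preceq q_\mu$. Rounding gives the last claim. ∎

A function $f$ of the design has **diminishing returns** if
$$f(\mu+\nu)-f(\mu)\ge f(\mu'+\nu)-f(\mu')\quad\text{for all designs }\nu\text{ and }\mu\le\mu'.$$
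This implies submodularity over sets of snapshots. For smooth $f$ on a finite index set, it is equivalent to $\partial_x\partial_yf\le0$ for all $x,y$, where $\partial_x=\partial/\partial\mu_x$. It neither implies nor follows from concavity.

## A Signal-to-Noise Ratio for Each Pair of Times

Measuring one standard normal variable with precision $\gamma$ explains variance $q=\gamma/(1+\gamma)$. We invert this relation entry by entry, including off the diagonal:
$$\gamma_\mu(s,t)=\frac{q_\mu(s,t)}{1-q_\mu(s,t)}.$$

**Theorem 1 (Pairwise concavity).** *Let $K$ be attractive, and fix $s,t$.*

*(a) $0\le P_\mu(s,t)\le K(s,t)$, and $P_\mu(s,t)$ is nonincreasing and log-convex in $\mu$.*

*(b) $\gamma_\mu(s,t)$ is nonnegative, nondecreasing and concave in $\mu$, and it has diminishing returns.*

*Proof.* By rounding, we may work on a finite set $E$ containing $s$ and $t$. Then $P=W^{-1}$ with $W=K_E^{-1}+\operatorname{diag}\mu$, and
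$$\partial_xP_{st}=-P_{sx}P_{xt},\qquad \partial_x\partial_yP_{st}=P_{xy}(P_{sx}P_{yt}+P_{sy}P_{xt}).\tag{4}$$

*Step 1: part (a).* Write $W=D-O$, where $D$ is the diagonal of $W$. The matrix $O$ is entrywise nonnegative and does not depend on $\mu$. Since $W\succ0$, the top eigenvalue of $D^{-1/2}OD^{-1/2}$ is less than one. By Perron–Frobenius it is the spectral radius, so
$$W^{-1}=\sum_{n\ge0}(D^{-1}O)^nD^{-1}.$$
Each entry is a sum of nonnegative constants times products of factors $1/D_{xx}$. These factors are nonincreasing and log-convex in $\mu$, and sums and products preserve both properties. This proves (a). The same argument applies to the inverse of any principal submatrix of $W$.

Adding mass $p\to\infty$ at $s$ in (2), and using nonnegativity, also gives
$$P_{xs}P_{sy}\le P_{xy}P_{ss}.\tag{5}$$

*Step 2: reduction of (b).* The first two claims in (b) follow from (a). Put $\delta=1-q_{st}$ and $v=(P_{ss}P_{tt})^{1/2}$. Since $q$ is positive semidefinite and $K$ has unit diagonal,
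$$\delta\ge1-\tfrac12(q_{ss}+q_{tt})=\tfrac12(P_{ss}+P_{tt})\ge v.$$
We have $\gamma=1/\delta-1$ and $\delta=1-K_{st}+P_{st}$. For directions $h,h'$, therefore,
$$\delta^3\,\partial_h\partial_{h'}\gamma=2\,\partial_hP_{st}\,\partial_{h'}P_{st}-\delta\,\partial_h\partial_{h'}P_{st}.$$
It suffices to prove
$$v\,\partial_h\partial_{h'}P_{st}\ \ge\ 2\,\partial_hP_{st}\,\partial_{h'}P_{st}\ \ge\ 0\tag{6}$$
in two cases. Coordinate directions give diminishing returns, and an arbitrary signed $h=h'$ gives concavity.

*Step 3: coordinate directions.* Let $\Pi=P_{sx}P_{xt}P_{sy}P_{yt}$, which is the product of the two first derivatives. By (4) and the arithmetic–geometric mean inequality, $\partial_x\partial_yP_{st}\ge2P_{xy}\sqrt\Pi$. Applying (5) at $s$ and at $t$ gives $\sqrt\Pi\le vP_{xy}$. Together these give (6).

*Step 4: signed directions.* Primes now denote derivatives along $h$ at an interior point of the orthant. Let $H=\operatorname{diag}h$. If $s=t$, then (6) reads $(PHP)_{ss}^2\le P_{ss}(PHPHP)_{ss}$, which is the Cauchy–Schwarz inequality.

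Suppose $s\ne t$. Let $G$ be the $2\times2$ block of $P$ on $\{s,t\}$, let $B=G^{-1}$, and let $E'=E\setminus\{s,t\}$. The matrix $B$ is a Schur complement of $W$. Thus $z^\top Bz$ is the minimum of the quadratic form of $W$ over extensions of $z$ to $E$. A minimum of affine functions of $\mu$ is concave, so $B''\preceq0$. Moreover,
$$P_{st}=\frac{b}{\det B},\qquad b=-B_{st}=O_{st}+O_{sE'}\,(W_{E'E'})^{-1}O_{E't}.$$
By Step 1, either $b$ vanishes identically and (6) is trivial, or $b$ is positive and log-convex. In the second case put $Q=G^{1/2}B'G^{1/2}$. Then
$$(\log P_{st})''\ge-(\log\det B)''=\operatorname{tr}(Q^2)-\operatorname{tr}(GB'')\ge\operatorname{tr}(Q^2).$$
Also $G'=-G^{1/2}QG^{1/2}$, so $(P_{st}')^2\le v^2\operatorname{tr}(Q^2)$. Combining the two bounds,
$$P_{st}''\ge(P_{st}')^2\Big(\frac1{P_{st}}+\frac{P_{st}}{v^2}\Big)\ge\frac{2(P_{st}')^2}{v}.$$
This is (6). ∎

The factor 2 in (6) is attained when $E$ is a single point. For this reason the criterion in the next section is exact.

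## Which Labels Have Diminishing Returns

Define the **replication curve** of the label by
$$\psi(\gamma)=C\Big(\frac{\gamma}{1+\gamma}\Big),\qquad\gamma\ge0.$$
It is the variance of $g(U)$ explained by measuring a standard normal $U$ with precision $\gamma$. Call the label **regular** if $\psi$ is concave. Since $\psi'(\gamma)=(1-r)^2C'(r)$ at $r=\gamma/(1+\gamma)$, regularity means that $(1-r)^2C'(r)$ is nonincreasing on $[0,1)$.

**Theorem 2 (Characterization).** *The following are equivalent.*

*(i) For every weighting $\omega$, the explained variance $V$ has diminishing returns.*

*(ii) The kernel is attractive and the label is regular.*

*When they hold, $V$ is also concave in the design, for every $\omega$.*

*Proof.* Assume (ii). Identity (1) becomes
$$V(\mu)=\iint\psi\{\gamma_\mu(s,t)\}\,\omega(ds)\,\omega(dt).\tag{7}$$
The function $\psi$ is increasing and concave, so each integrand is concave by Theorem 1. On a finite set,
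$$\partial_x\partial_y\psi(\gamma)=\psi'(\gamma)\,\partial_x\partial_y\gamma+\psi''(\gamma)\,\partial_x\gamma\,\partial_y\gamma\le0.$$
Rounding and integration give (i) and concavity.

Now assume (i). With $\omega=\delta_s$ we have $V(\gamma\delta_s)=\psi(\gamma)$, so $\psi$ is concave. As $\psi$ is increasing and nonconstant, $b_1=\psi'(0)>0$.

Fix a finite set $E$. By (4), for designs and weightings on $E$,
$$0\ge\partial_x\partial_yV=\iint\big[C''(q_{st})P_{sx}P_{xt}P_{sy}P_{yt}-C'(q_{st})P_{xy}(P_{sx}P_{yt}+P_{sy}P_{xt})\big]\,\omega(ds)\,\omega(dt).$$
At $\mu=0$ and $\omega=(\delta_x+\delta_y)/2$, the right side equals $2b_2K_{xy}^2-\frac12b_1K_{xy}(1+K_{xy})^2$. Hence $K_{xy}\ge0$.

Next take $\omega=\delta_s$ and any $\mu$. Since $C''(q_{ss})\ge0$ and $C'(q_{ss})>0$, we get $P_{sx}P_{xy}P_{ys}\ge0$. By (4) this says that $\partial_s(P_{xy}^2)\le0$. Along any ray from $\mu=0$, the entry $P_{xy}$ therefore starts nonnegative and has nonincreasing modulus, so it stays nonnegative. Sending the mass on $E\setminus\{x,y\}$ to infinity shows that $Z(x)$ and $Z(y)$ have nonnegative covariance given the remaining coordinates in $E$. Equivalently, $(K_E^{-1})_{xy}\le0$. ∎

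The sufficiency proof works with any nonnegative measure on pairs in place of $\omega\otimes\omega$. A measure on the diagonal covers the integrated Bernoulli variance used for excursion sets.

**Corollary 1 (The threshold $\sqrt2$).** *The occupation label is regular if and only if $|c|\le\sqrt2$. More generally, its function $(1-r)^2C'(r)$ is nonincreasing on $[\alpha,1)$ if and only if*
$$c^2\le\frac{(1+\alpha)(2+\alpha)}{1-\alpha}.\tag{8}$$
*The mean label is regular. So is every increasing step function with finitely many cut points, all in $[-\sqrt2,\sqrt2]$.*

*Proof.* Let $g=\sum_iw_i\mathbf 1\{z>c_i\}$ with $w_i>0$. Plackett's (1954) identity gives $C'(r)=\sum_{i,j}w_iw_j\phi_2(c_i,c_j;r)$, where $\phi_2$ is the standard bivariate normal density. Direct differentiation gives
$$\partial_r\log\{(1-r)^2\phi_2(a,b;r)\}=\frac{(a+b)^2}{4(1+r)^2}-\frac{(a-b)^2}{4(1-r)^2}-\frac{2+r}{1-r^2}.$$
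For $a=b=c$ this is nonpositive exactly when $c^2\le(1+r)(2+r)/(1-r)$, and that bound increases with $r$. For $|a|,|b|\le\sqrt2$ it is nonpositive on all of $[0,1)$. For the mean label, $C'=1$. ∎

An occupation label is thus regular when its prevalence lies between about 7.9% and 92.1%. Failure outside this range does not depend on unusual weights. If $\omega$ is uniform on $[0,T]$, then $V(\gamma\delta_0)\to\psi(\gamma)$ as $T\to0$. Both concavity and diminishing returns therefore fail on short horizons when $|c|>\sqrt2$.

## Finding and Certifying a Protocol

Restrict all measurements to a compact set $\mathcal S$. Define the marginal value of precision at time $x$ by
$$d_\mu(x)=\iint C'\{q_\mu(s,t)\}\,P_\mu(s,x)P_\mu(x,t)\,\omega(ds)\,\omega(dt).$$

**Theorem 3 (Global guarantees).** *Let $K$ be attractive and the label regular.*

*(a) A design $\mu$ is optimal for its budget if and only if it is concentrated on the maximizers of $d_\mu$. For any $\mu$, every protocol $\pi$ of budget $\Lambda$ satisfies*
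$$V(\pi)\le V(\mu)+\Lambda\max_{\mathcal S}d_\mu-\int d_\mu\,d\mu.\tag{9}$$

*(b) Greedy selection of $N$ snapshots of noise variance $\sigma^2$ attains at least $1-1/e$ of the best ceiling for $N$ such snapshots.*

*(c) Suppose that $N$ such snapshots cannot be improved by moving any one of them. Let $v\le1$ bound the posterior variances on $\mathcal S$ after any one snapshot is deleted. Then this protocol is at least as good as every protocol, with arbitrary windows, of budget at most $(N/\sigma^2)(1+v/\sigma^2)^{-2}$.*

*Proof.* (a) Differentiating $(I+A_\mu)^{-1}$ shows that the derivative of $V$ at $\mu$ toward $\mu'$ is $\int d_\mu\,d(\mu'-\mu)$. Concavity and Lemma 1 give (9), and hence sufficiency. If $\mu$ is not concentrated on the maximizers, moving mass to a maximizer increases $V$.

(b) This is the argument of Nemhauser, Wolsey, and Fisher (1978). If $\mu_j$ is the $j$th greedy design and $\mu^*$ is optimal, then
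$$V(\mu^*)\le V(\mu_j+\mu^*)\le V(\mu_j)+N\{V(\mu_{j+1})-V(\mu_j)\}.$$
Each step therefore multiplies the gap by at most $1-1/N$.

(c) Put $p=\sigma^{-2}$, $\mu=p\sum_i\delta_{t_i}$ and $\mu^-=\mu-p\delta_{t_i}$. By (2) and convexity of $C$,
$$V(\mu+p\delta_x)-V(\mu)\ge\frac{p\,d_\mu(x)}{1+pv},\qquad V(\mu)-V(\mu^-)\le\frac{p\,d_\mu(t_i)}{1-pP_\mu(t_i,t_i)}.$$
Here $\{1-pP_\mu(t_i,t_i)\}^{-1}=1+pP_{\mu^-}(t_i,t_i)\le1+pv$. Diminishing returns and the hypothesis give
$$V(\mu+p\delta_x)-V(\mu)\le V(\mu^-+p\delta_x)-V(\mu^-)\le V(\mu)-V(\mu^-).$$
Thus $\max d_\mu\le(1+pv)^2d_\mu(t_i)$ for every $i$. It follows that $\int d_\mu\,d\mu\ge Np(1+pv)^{-2}\max d_\mu$, and (9) finishes the proof. ∎

**Corollary 2 (Exact optimality of even allocation).**

*(a) Let the index set be finite, let $\omega$ be uniform, and let $K$ be attractive and invariant under a transitive permutation group. Equal allocation is optimal at every budget, for every such $K$, if and only if the label is regular.*

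*(b) Let $K(s,t)=e^{-|s-t|/\tau}$, let $\omega$ be uniform on $[0,T]$, and let the label be regular. For every $N$ and $T$, some optimal set of $N$ noiseless snapshots in $[0,T]$ is an arithmetic progression.*

*Proof.* (a) For a regular label, average a design over the group and use concavity. Conversely, two independent occasions give $V=\{\psi(\mu_1)+\psi(\mu_2)\}/4$. Optimality of equal allocation then makes $\psi$ midpoint concave, and hence concave.

(b) Diminishing returns persists as $\sigma\to0$, because $C$ is continuous on $[0,1]$. By the Markov property, the risk is a sum of two end terms and one term $e(t_{i+1}-t_i)$ for each gap, with $e$ continuous. Compare the gains from adding time $a$ to $\{0,2a+b\}$ and to $\{0,a+b,2a+b\}$. This gives
$$e(2a+b)-e(a+b)\ge e(a+b)-e(b).$$
So $e$ is convex. An optimum exists by compactness, and equalizing its gaps does not raise the risk. ∎

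## The Best Ceiling in the Trait–State Model

We now take the model of Zhang (2026a):
$$Z(t)=\sqrt\alpha\,M+\sqrt{1-\alpha}\,X(t),\qquad K(s,t)=r_\alpha(s-t),\qquad r_\alpha=\alpha+(1-\alpha)\rho .$$
Here $0\le\alpha<1$, the trait $M$ is standard normal, and the state $X$ is an independent stationary Gaussian process with correlation $\rho$. The weighting is uniform on $[0,T]$, and protocols measure within $[0,T]$.

We assume that $\rho$ is completely monotone and integrable:
$$\rho(u)=\int_{(0,\infty)}e^{-a|u|}\,m(da),\qquad\tau_1=\int_0^\infty\rho(u)\,du<\infty,$$
for a probability measure $m$. This includes Ornstein–Uhlenbeck (OU) states, sums of OU components on several timescales, and $\rho(u)=e^{-|u|^\beta}$ with $0<\beta\le1$.

**Proposition 1 (Trait–state kernels are attractive).** *The kernel $r_\alpha(s-t)$ is attractive for every $\alpha\in[0,1)$.*

The proof is in Section S1. Theorems 1–3 therefore apply to this model.

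Put $k=(1-\alpha)\rho$ and $\ell=\int_{\mathbb R}k=2(1-\alpha)\tau_1$. Let $\hat k(\xi)=\int k(u)e^{-i\xi u}du$. For a budget density $\lambda>0$, define
$$p_\lambda(u)=\frac1{2\pi}\int_{\mathbb R}\frac{\hat k(\xi)\,e^{i\xi u}}{1+\lambda\hat k(\xi)}\,d\xi,\qquad F_u(x)=C\{r_\alpha(u)\}-C\{r_\alpha(u)-x\},$$
and
$$\mathcal R(\lambda)=\int_{\mathbb R}F_u\{p_\lambda(u)\}\,du+\mathbf 1\{\alpha>0\}\,\frac{C'(\alpha)}{\lambda(1+\lambda\ell)}.\tag{10}$$
The first term comes from the unresolved state, and the second from uncertainty about the trait. Let $\mu_{\rm unif}$ be $\lambda$ times Lebesgue measure on $[0,T]$. Let $R_T^{\rm opt}(\lambda)$ be the infimum of the risk over all protocols of budget at most $\lambda T$.

**Theorem 4 (Optimal risk over all protocols).** *For every label, $T\,R(\mu_{\rm unif})\to\mathcal R(\lambda)$ as $T\to\infty$. Suppose in addition that one of the following holds.*

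*(A) $(1-r)^2C'(r)$ is nonincreasing on $[\alpha,1)$, and $\lambda>0$ is arbitrary. This covers all regular labels and all occupation labels satisfying (8).*

*(B) The label is an occupation label with any threshold $c$, and $\lambda$ is at least a finite constant $\lambda_0(c,\alpha,\rho)$.*

*Then, for every $T$,*
$$R_T^{\rm opt}(\lambda)\ge\frac2{T^2}\int_0^T(T-u)\,F_u\{p_{\lambda T/(T-u)}(u)\}\,du,\tag{11}$$
*and*
$$\lim_{T\to\infty}T\,R_T^{\rm opt}(\lambda)=\mathcal R(\lambda).\tag{12}$$

*Proof.* By Lemma 1 it suffices to consider designs $\mu$ on $[0,T]$ with $|\mu|\le\lambda T$.

Let $P^0_\mu$ be the posterior covariance when the trait is known, that is, under the prior covariance $k$. It equals $1-\alpha$ times the posterior covariance for kernel $\rho$ and design $(1-\alpha)\mu$. By Theorem 1, $P^0_\mu(s,t)$ lies in $[0,k(s-t)]$ and is nonincreasing and log-convex in $\mu$. Put
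$$q^0_\mu(s,t)=r_\alpha(s-t)-P^0_\mu(s,t)\in[\alpha,r_\alpha(s-t)].$$
By the same theorem, $1/(1-q^0_\mu(s,t))$ is concave in $\mu$. Write
$$R^0(\mu)=\frac1{T^2}\int_0^T\!\!\int_0^TF_{t-s}\{P^0_\mu(s,t)\}\,ds\,dt .$$

*Step 1: the uniform design on the line.* The identity $(I+A)^{-1}=I-(I+A)^{-1}A$ gives
$$P^0_\mu(s,t)=k(s-t)-\int P^0_\mu(s,x)\,k(x-t)\,\mu(dx).\tag{13}$$
Take density $\lambda$ on intervals increasing to $\mathbb R$. By monotonicity, $P^0$ decreases to a limit that does not depend on the intervals chosen. The limit is therefore a function $p(s-t)$ with $0\le p\le k$. By (13), $p=k-\lambda\,p*k$, so $p=p_\lambda$.

It follows that every design with density at most $\lambda$ has $P^0(s,t)\ge p_\lambda(s-t)$. The Fourier formula shows that $p_\lambda(u)$ is continuous in $\lambda$ and that $p_\lambda(u)\le p_\lambda(0)\downarrow0$ as $\lambda\to\infty$. Also $\int p_\lambda=\ell/(1+\lambda\ell)$.

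*Step 2: averaging over shifts.* Let $\mu_s$ be $\mu$ translated by $-s$, so that $P^0_\mu(s,s+u)=P^0_{\mu_s}(0,u)$. The average $L^{-1}\int_0^L\mu_s\,ds$ has density $\mu([x,x+L])/L\le\lambda T/L$.

Let $\Phi$ be continuous and nondecreasing, and suppose that $\Phi\{P^0_\nu(0,u)\}$ is convex in the design $\nu$ on $\mathbb R$. Jensen's inequality, applied to Riemann sums, and Step 1 give
$$\frac1L\int_0^L\Phi\{P^0_\mu(s,s+u)\}\,ds\ \ge\ \Phi\{p_{\lambda T/L}(u)\}.\tag{14}$$

Under (A), the function $y\mapsto C(1-1/y)$ is increasing and concave for $y\ge1/(1-\alpha)$. Hence $C\{q^0_\nu(0,u)\}$ is concave in $\nu$, and (14) applies to $\Phi=F_u$.

Under (B), we may assume $|c|>\sqrt2$. We replace $F_u$ by a minorant that touches it at the required point. For $0<x\le k(u)$ put $D(x)=xF_u'(x)$ and $q=r_\alpha(u)-x\in[0,1-x]$. Let $x_1=1/(4c^2)$. Plackett's formula gives
$$\frac{d\log D}{d\log x}=1-\frac{xq}{1-q^2}-\frac{xc^2}{(1+q)^2}\ge\frac14\qquad\text{for }x\le x_1.$$
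Choose $x_*\in(0,x_1)$ so that $4\{(x_1/x_0)^{1/4}-1\}\ge\log(1/x_0)$ whenever $0<x_0\le x_*$. For any such $x_0\le k(u)$,
$$F_u(x)\ge F_u(x_0)+D(x_0)\log(x/x_0)\qquad\text{for }0<x\le k(u).\tag{15}$$
For $x\le x_1$ this is convexity of $F_u$ in $\log x$. For $x_1<x\le k(u)\le1$ it follows from
$$F_u(x)-F_u(x_0)\ge D(x_0)\int_{x_0}^{x_1}(y/x_0)^{1/4}\,\frac{dy}y\ge D(x_0)\log(1/x_0).$$

Choose $\lambda_0$ with $p_{\lambda_0}(0)\le x_*$. For $L\le T$, take $x_0=p_{\lambda T/L}(u)\le x_*$; the case $x_0=0$ is trivial. Let $\Phi$ be the positive part of the right side of (15), with $\Phi(0)=0$. Log-convexity of $P^0$ makes $\Phi$ admissible in (14). Since $\Phi\le F_u$ with equality at $x_0$, inequality (14) holds for $F_u$ in this case too.

In both cases, taking $L=T-u$ and integrating over $u$ shows that $R^0(\mu)$ is at least the right side of (11). By Fatou's lemma,
$$\liminf_{T\to\infty}\ \inf_\mu\ T\,R^0(\mu)\ge\int_{\mathbb R}F_u\{p_\lambda(u)\}\,du.\tag{16}$$

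*Step 3: the unknown trait.* If $\alpha=0$, then $R=R^0$. Suppose $\alpha>0$, and set
$$\eta(s)=1-\int P^0_\mu(s,x)\,\mu(dx),\qquad J=\int\eta\,d\mu.$$
For a finitely supported design, $\eta(s)$ is the coefficient of $\sqrt\alpha M$ in $\mathbb E\{Z(s)\mid Y,M\}$. The posterior precision of $\sqrt\alpha M$ is $\alpha^{-1}+J$. The law of total covariance, followed by rounding, gives
$$P_\mu=P^0_\mu+\Delta,\qquad\Delta(s,t)=\frac{\eta(s)\eta(t)}{\alpha^{-1}+J}.$$
Integrating (13) against $dt$, and separately against $\mu(ds)$, gives
$$\ell\,\eta(s)=\int_{\mathbb R}P^0_\mu(s,t)\,dt,\qquad1-\eta(t)=\int k(t-x)\,\eta(x)\,\mu(dx).\tag{17}$$
Thus $0\le\eta\le1$ and $0\le\Delta\le\alpha$. Consequently
$$T^2\{R(\mu)-R^0(\mu)\}=\int_0^T\!\!\int_0^T\{C(q^0_\mu)-C(q^0_\mu-\Delta)\}\,ds\,dt\ge0,\tag{18}$$
which completes the proof of (11).

Let $\bar\eta=T^{-1}\int_0^T\eta$. Apply (14) with $\Phi(x)=x$ and $L=T$, and integrate over $u\in\mathbb R$. The first identity in (17) yields
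$$\bar\eta\ge\eta_*:=\frac1{1+\lambda\ell}.$$
Integrating the second identity over $[-\sqrt T,T+\sqrt T]$ yields
$$J\int_{-\sqrt T}^{\sqrt T}k\le2\sqrt T+T(1-\eta_*).$$
Hence $\alpha^{-1}+J\le B_T$ for numbers $B_T\sim\lambda\eta_*T$ that do not depend on $\mu$. By monotonicity and convexity of $C$, the integrand in (18) is at least $C'(\alpha-1/B_T)\,\eta(s)\eta(t)/B_T$. Therefore
$$T\{R(\mu)-R^0(\mu)\}\ge C'(\alpha-1/B_T)\,\frac{T\eta_*^2}{B_T}\longrightarrow\frac{C'(\alpha)\,\eta_*}{\lambda}.$$
With (16), this proves the lower bound in (12).

*Step 4: attainment.* This step uses neither (A) nor (B). Let $\mu=\mu_{\rm unif}$. By Step 1 and stationarity, $P^0_\mu(yT,yT+u)\to p_\lambda(u)$ for $0<y<1$. We have $P^0_\mu\le k(u)$, and convexity of $C$ gives $F_u(P^0_\mu)\le C(1)\rho(u)$. Dominated convergence gives $T R^0(\mu)\to\int F_u\{p_\lambda(u)\}\,du$.

For $\alpha>0$ it also gives $\bar\eta\to\eta_*$, by (17). Now $J=\lambda T\bar\eta$, so $\sup\Delta\to0$ and $\iint\Delta\le T\bar\eta/\lambda$. Fix $U>0$. Pairs with $|s-t|\le U$ contribute $o(T)$ to (18), by uniform continuity of $C$. The other pairs contribute at most $C'\{r_\alpha(U)\}\,T\bar\eta/\lambda$. The whole integral is at least $C'(\alpha-\sup\Delta)\iint\Delta$, and $\iint\Delta\sim T\eta_*/\lambda$. Letting $T\to\infty$ and then $U\to\infty$ gives
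$$T\{R(\mu)-R^0(\mu)\}\to C'(\alpha)\,\eta_*/\lambda .$$
Thus $T R(\mu_{\rm unif})\to\mathcal R(\lambda)$, which also gives the upper bound in (12). ∎

The uniform design divides its budget infinitely finely. The next result, proved in Section S2, bounds the cost of using whole segments.

**Proposition 2 (Evenly spaced segments).** *Let $\pi_{\rm even}$ place one snapshot of noise variance $\sigma^2$ at the midpoint of each of $N$ cells of length $h=T/N$. Put $\lambda=1/(h\sigma^2)$ and $\epsilon=3\{1-r_\alpha(h)\}/\sigma^2$. For every label and every $N$,*
$$R(\pi_{\rm even})\le(1+\sqrt\epsilon)^2\,R(\mu_{\rm unif}).$$

Under (A) or (B), the long-horizon risk of even spacing is therefore within a factor $(1+\sqrt\epsilon)^2$ of the optimum. At fixed segment noise this factor tends to one as $h\to0$. By (B), that conclusion holds for every occupation threshold.

Some restriction such as (A) or (B) is needed.

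**Proposition 3 (Bursts win for rare labels).** *Let $\alpha=0$, and take an occupation label with*
$$c^2>\frac{2\ell^3}{\int_{\mathbb R}(\rho*\rho)^2}.$$
*For an OU state this reads $c^2>32/5$. For all sufficiently small $\lambda$, density $2\lambda$ on half of the horizon has a strictly higher long-horizon ceiling than density $\lambda$ on all of it.*

*Proof.* Put $q=\rho-p_\lambda$ and $\mathcal E(\lambda)=\int C(q)$. Since $T\operatorname{Var}\Theta\to\int C(\rho)$, Theorem 4 gives $T\,V(\mu_{\rm unif})\to\mathcal E(\lambda)$. For the half-horizon design, the integrand of $V$ in (1) is nonnegative by Theorem 1. Keeping only pairs in $[0,T/2]^2$ gives $\liminf T\,V\ge\mathcal E(2\lambda)/2$.

We have $0\le q=\lambda\,p_\lambda*\rho\le\lambda\,\rho*\rho$, and $q/\lambda\to\rho*\rho$ as $\lambda\to0$. Also $\int q=\lambda\ell^2/(1+\lambda\ell)$. Hence
$$\mathcal E(\lambda)=b_1\ell^2\lambda+\Big\{b_2\int(\rho*\rho)^2-b_1\ell^3\Big\}\lambda^2+o(\lambda^2).$$
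Plackett's formula gives $b_2/b_1=c^2/2$. The quadratic coefficient is therefore positive, and $\mathcal E(2\lambda)/2>\mathcal E(\lambda)$ for small $\lambda$. For $\rho(u)=e^{-|u|}$ we have $\ell=2$, $\rho*\rho=(1+|u|)e^{-|u|}$ and $\int(\rho*\rho)^2=5/2$. The condition does not depend on the time unit. ∎

## Implications for ML Benchmarks

The ceiling of a deployed protocol shows how much a better learner could gain. Inequalities (9) and (11) bound how much a better *protocol* could gain at the same budget. A benchmark's error can then be divided into a learning gap, a placement gap, and a part that no fixed protocol with that budget can remove.

For an OU state with timescale $\tau$, no trait and threshold $c=0$, the answer is explicit. Put $\kappa=\sqrt{1+2\lambda\tau}$, so that $p_\lambda(u)=\kappa^{-1}e^{-\kappa|u|/\tau}$. By Theorem 4, the largest long-horizon $R^2$ over all protocols and all learners is
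$$\frac{2}{\pi\log2}\int_0^\infty\arcsin\big(e^{-x}-\kappa^{-1}e^{-\kappa x}\big)\,dx .$$
The equal-budget experiment of Zhang (2026a) uses 64 unit-noise segments with $T/\tau=20$, so $\lambda\tau=3.2$. At this density the formula gives about $0.82$. The finite-horizon ceilings reported there are $0.808$ for even spacing and $0.097$ for same-time replication.

Prevalence also gives a design rule that needs no short-lag calibration. Between about 8% and 92%, uniform coverage is optimal on long horizons for every kernel in the class. A stable trait widens this range: at $\alpha=0.35$, condition (8) allows $|c|\le2.2$.

## Limitations and Conclusion

The results concern Gaussian processes, squared loss and protocols fixed in advance. Adaptive protocols may do better. The budget counts measurement precision and includes no separate cost per visit. Mean-square differentiable stationary states are not attractive, because $\rho(2h)<\rho(h)^2$ for small $h$. Theorem 2 shows that diminishing returns fails for them under some weighting, but it does not identify their best protocol.

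The threshold $\sqrt2$ is exact in Theorem 2 and Corollary 2(a). We do not claim that it is the exact point at which uniform coverage stops being optimal for a given kernel on long horizons. For an OU state without a trait, the range $\sqrt2<|c|\le\sqrt{32/5}$ at low density remains open. For whole noisy segments in continuous time, even spacing is proved optimal only up to the factor in Proposition 2.

For attractive processes, a single curve decides whether protocol design has diminishing returns: the value of repeating a measurement of one variable. When that curve is concave, the full design problem is concave too, and the best long-horizon risk in the trait–state model is given by (10).

# Technical Supplement

## S1. Proof of Proposition 1

We use the contraction argument of Beurling and Deny (1959). First consider a finite mixture $\sum_{j=1}^nw_je^{-a_j|u|}$ with positive weights and distinct positive rates. Its Fourier transform is $S(\xi^2)$, where
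$$S(z)=\sum_{j=1}^n\frac{2w_ja_j}{a_j^2+z}.$$
Between consecutive poles, $S$ decreases strictly from $+\infty$ to $-\infty$. Its $n-1$ zeros $-\beta_j^2$ are therefore negative and simple, and $1/S$ has a negative residue at each. Partial fractions give
$$\frac1{S(z)}=c_0+c_1z+\sum_{j=1}^{n-1}e_j\,\frac{z}{z+\beta_j^2},\qquad c_0,c_1,e_j>0.$$
By Plancherel's theorem, the reproducing kernel Hilbert space is $H^1(\mathbb R)$, with norm
$$\|f\|^2=c_0\int f^2+c_1\int(f')^2+\sum_j\frac{e_j\beta_j}4\iint\{f(x)-f(y)\}^2e^{-\beta_j|x-y|}\,dx\,dy .$$
Replacing $f$ by $|f|$ increases none of these terms.

For a finite set $E$, the number $z^\top K_E^{-1}z$ is the least value of $\|f\|^2$ among functions equal to $z$ on $E$. Hence $|z|^\top K_E^{-1}|z|\le z^\top K_E^{-1}z$. Taking $z$ equal to $1$ at $x$, $-1$ at $y$ and $0$ elsewhere gives $(K_E^{-1})_{xy}\le0$.

A general $r_\alpha$ is a pointwise limit of finite mixtures, with the trait represented by a rate tending to zero. The limiting matrix is nonsingular, because $\alpha<1$ and each exponential kernel is strictly positive definite. The inverses therefore converge, and the signs persist. ∎

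## S2. Proof of Proposition 2

For a function $f$, let $\tilde f$ be the step function that equals $f(t_i)$ on the cell with midpoint $t_i$. We first show that
$$\int_0^T(f-\tilde f)^2\le3h\{1-r_\alpha(h)\}\,\|f\|_{\mathcal H}^2.\tag{S1}$$
The best constant in (S1) is the norm of the covariance operator of $Z-\tilde Z$ on $L^2[0,T]$. This operator is linear in the kernel, and the trait contributes nothing to it. By the triangle inequality, it suffices to treat the kernel $e^{-a|u|}$, for which
$$\|f\|^2=\frac1{2a}\int_{\mathbb R}\{(f')^2+a^2f^2\}.$$

Put $x=ah$. On each half-cell, $f-\tilde f$ vanishes at one endpoint. Wirtinger's inequality gives
$$\int_0^T(f-\tilde f)^2\le\frac{h^2}{\pi^2}\int(f')^2\le\frac{2hx}{\pi^2}\,\|f\|^2 .$$
For $0\le x\le12$ we have $2x/\pi^2\le3(1-e^{-x})$, since the right side is concave and the inequality holds at both endpoints.

For $x>12$, note that the Gram matrix of the midpoints has row sums at most $\coth(x/2)$. Hence
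$$\int_0^T(f-\tilde f)^2\le2\int f^2+2h\sum_if(t_i)^2\le h\Big\{\frac4x+2\coth\frac x2\Big\}\|f\|^2\le3h(1-e^{-x})\|f\|^2 .$$
This proves (S1).

Thus $\lambda\int_0^T(f-\tilde f)^2\le\epsilon\|f\|^2$. The triangle inequality gives
$$\Big(\|f\|^2+\lambda\int_0^Tf^2\Big)^{1/2}\le(1+\sqrt\epsilon)\Big(\|f\|^2+\sigma^{-2}\sum_if(t_i)^2\Big)^{1/2}.$$
With $\vartheta=(1+\sqrt\epsilon)^{-2}$, this says $\vartheta(I+A_{\rm unif})\preceq I+A_{\rm even}$. Inverting gives $\vartheta P_{\rm even}\preceq P_{\rm unif}$, that is,
$$q_{\rm unif}\preceq(1-\vartheta)K+\vartheta\,q_{\rm even}.$$
By Theorem 1, the entries of $K$ and $q_{\rm even}$ lie in $[0,1]$, where $C$ is convex. Applying (3) and then convexity gives
$$V(\mu_{\rm unif})\le(1-\vartheta)\operatorname{Var}\Theta+\vartheta\,V(\pi_{\rm even}).$$
Subtracting both sides from $\operatorname{Var}\Theta$ yields $\vartheta R(\pi_{\rm even})\le R(\mu_{\rm unif})$. ∎
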